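# High-dimensional Chatterjee tests under pairwise and three-wise independence: sharp limits on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Cao, Du and Dai calibrate their Chatterjee-based tests under mutual independence, although the population coefficients vanish under pairwise independence alone. We study how far that calibration extends, for continuous margins, sample size $n\to\infty$ and dimension $p$. The standardized sum of squared coefficients is uniformly tight over pairwise independent laws if and only if $p=O(n)$, and over three-wise independent laws if and only if $p=O(n^2)$. When $p/n$, respectively $p/n^2$, diverges, laws built from linear codes make the worst-case asymptotic size at least $1/2$ for every fixed critical value. Under pairwise independence with $p=o(n)$, the variance is at most $7/2+o(1)$, but the standard normal limit can fail. Under three-wise independence, that limit holds whenever $p\to\infty$ and $p=o(n^2)$. The extreme value statistic keeps its Gumbel limit under pairwise independence, provided $p\to\infty$ and $\log p=o(n^{1/10})$.

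## 1 Introduction

Consider independent copies $\boldsymbol X_1,\dots,\boldsymbol X_n$ of a vector $\boldsymbol X=(X_1,\dots,X_p)^\top$ with continuous margins. Write $\mathcal P_r$ for the class of laws satisfying
$$H_0^{(r)}:\quad\text{any } r \text{ of } X_1,\dots,X_p \text{ are independent}.$$
The coefficient $\hat\xi_{kl}$ of Chatterjee (2021) estimates a quantity $\xi_{kl}$ that vanishes exactly when $X_k$ and $X_l$ are independent (Dette et al., 2013). Xia et al. (2024) use it to build a quadratic test, an extreme value test and a power enhancement test of mutual independence. They restate their null hypothesis as $\xi_{kl}=0$ for all $k\ne l$. This restatement is $H_0^{(2)}$, a much larger hypothesis. A rejection is evidence of a dependent pair only if the size is controlled on $\mathcal P_2$, so we ask when it is.

Earlier work is of three types.

The first assumes mutual independence, as in Han et al. (2017) and Leung and Drton (2018). For Chatterjee's coefficient, Dong et al. (2025) found a gap in the proof of the normal limit in Xia et al. (2024), and established that limit for $p/n\to\gamma\in(0,\infty)$. Liu et al. (2026) obtained Cramér-type moderate deviations for a single coefficient.

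The second weakens the null hypothesis and is closest to this article. Bücher and Pakzad (2024) study a sum of pairwise Cramér–von Mises statistics under five-wise independence. Olivares et al. (2025) test whether one variable is independent of each of many others, using a maximum of Chatterjee coefficients calibrated by a bootstrap.

The third constructs counterexamples to the classical central limit theorem under limited independence (Janson, 1988; Bradley and Pruss, 2009). In our setting the observations are fully independent, and only the coordinates are not.

We make three contributions.

1. We find the largest order of $p$ for which a fixed critical value can control the size of the quadratic test at conventional levels. It is $n$ on $\mathcal P_2$ and $n^2$ on $\mathcal P_3$.
2. We prove the standard normal limit uniformly on $\mathcal P_3$ for $p\to\infty$, $p=o(n^2)$. This extends the result of Dong et al. (2025) for this statistic in both the hypothesis and the dimension. Three-wise independence cannot be replaced by pairwise independence, and the exponent $2$ cannot be increased.
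3. We show that the extreme value test is asymptotically exact on all of $\mathcal P_2$ for $p\to\infty$, $\log p=o(n^{1/10})$. It needs no resampling.

Sections 2–4 treat the three tests. Section 5 gives the examples, and Section 6 lists open points. The proofs are in the Appendix.

**Notation.** Positive constants $c,C$, and the constants in $O(\cdot)$ and $\asymp$, do not depend on $n$, $p$ or the law. We assume that $p\ge2$ and that $n$ exceeds an absolute constant. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_q$ for the $L^q$ norm, and $\|\cdot\|=\|\cdot\|_2$.

## 2 Quadratic test under limited independence

Sort the observations by coordinate $k$, and let $R_1,\dots,R_n$ be the ranks of coordinate $l$ in that order. Then
$$\hat\xi_{kl}=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|R_{i+1}-R_i|.$$
The quadratic statistic of Xia et al. (2024) is
$$J_\xi=\sigma_{np}^{-1}\sum_{k\ne l}(\hat\xi_{kl}^2-u_n),\qquad u_n=\frac{(n-2)(4n-7)}{10(n-1)^2(n+1)}.$$
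Here $u_n$ is the second moment of $\hat\xi_{kl}$ and $\sigma_{np}^2$ is the variance of the sum, both under mutual independence. Their Lemmas 2.1 and 2.2 give $\sigma_{np}^2=2p(p-1)u_n^2\{1+O(1/n)\}$. The mean of $J_\xi$ is zero throughout $\mathcal P_2$.

**Theorem 2.1.** If $p\le n^2$, then
$$\sup_{P\in\mathcal P_2}\sqrt{\operatorname{Var}_P(J_\xi)}\le\sqrt{7/2}+C\sqrt{p/n}.$$

**Remark 1.** By Cantelli's inequality, rejecting when $J_\xi>\sqrt{7(1-q)/(2q)}$ has asymptotic size at most $q$ on $\mathcal P_2$ if $p=o(n)$. This test remains consistent against every alternative under which $J_\xi\to\infty$ in probability. Some enlargement of the normal critical value is necessary, by Proposition 5.1.

One more order of independence restores the normal limit.

**Theorem 2.2.** For every $p$, $\sup_{P\in\mathcal P_3}\operatorname{Var}_P(J_\xi)\le C(1+p/n^2)$. If $n,p\to\infty$ and $p=o(n^2)$, then $J_\xi\xrightarrow{d}N(0,1)$ along every sequence of laws in $\mathcal P_3$.

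The next theorem shows that both ranges of dimension are of the best possible order.

**Theorem 2.3.** Let $r\in\{2,3\}$, $n\to\infty$ and $p/n^{r-1}\to\infty$. For every $z\in\mathbb R$,
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_r}P(J_\xi>z)\ge\frac12 .$$

**Corollary 2.1.** For $r\in\{2,3\}$, $J_\xi$ is asymptotically tight uniformly over $\mathcal P_r$ if and only if $p=O(n^{r-1})$. On $\mathcal P_4$ it has variance one for every $p$.

**Remark 2.** The laws used for Theorem 2.3 have densities, and all their bivariate margins are uniform on the unit square. Smoothness or tail conditions on pairs, such as those of Xia et al. (2024), do not exclude them.

## 3 Extreme value test

Let $M_\xi=\max_{k\ne l}\hat\xi_{kl}^2/u_n-c_p$, where $c_p=4\log(\sqrt2p)-\log\log(\sqrt2p)$.

**Theorem 3.1.** If $n,p\to\infty$ and $\log p=o(n^{1/10})$, then for every $y\in\mathbb R$,
$$\sup_{P\in\mathcal P_2}\Big|P(M_\xi\le y)-\exp\big(-e^{-y/2}/\sqrt{8\pi}\big)\Big|\to0 .$$

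**Remark 3.** Coefficients with different sorting variables are almost uncorrelated, because two independent orderings have few adjacent pairs in common. Coefficients with the same sorting variable can be strongly correlated. However, Bessel's inequality bounds the sum of the absolute values of their leading-order correlations by $O(p^2)$. These two facts underlie Theorems 2.1 and 3.1.

## 4 Power enhancement test

The third statistic of Xia et al. (2024) is $J_E=J_\xi+J_0$, where
$$J_0=\sqrt{p(p-1)}\sum_{k\ne l}\frac{\hat\xi_{kl}^2}{u_n}\mathbf 1\big\{|\hat\xi_{kl}|>\sqrt{u_nc_p}\,\log\log n\big\}.$$

**Theorem 4.1.** As $n,p\to\infty$, $\sup_{P\in\mathcal P_2}P(J_0\ne0)\to0$. In this regime, the statements of Section 2 on size, tightness and convergence in distribution therefore also hold for $J_E$.

## 5 Examples

The linear constructions below are standard sources of limited independence (Carter and Wegman, 1979; Alon et al., 1986). Our concern is their effect on $J_\xi$.

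### Example 1. A pairwise independent law that changes the limit

Let $U_1,\dots,U_d$ be independent and uniform on $[0,1]$, and let $\oplus$ denote digitwise addition modulo 2. For $k\in\mathbb F_2^d\setminus\{0\}$, put $X_k=\bigoplus_{i:k_i=1}U_i$. This law lies in $\mathcal P_2$, with $p=2^d-1$.

**Proposition 5.1.** In Example 1, if $d=d_n\to\infty$ slowly enough, then $J_\xi\xrightarrow{d}N(0,74/49)$.

**Remark 4.** The nominal 5% test then has limiting size about 9%. Spearman's coefficient is affected far more. For fixed $d$, distinct pairs with $k+l=k'+l'$ have limiting correlation $9\sum_{j\ge1}16^{-j}=3/5$. The limit of the standardized sum of squared Spearman coefficients thus has variance at least $1+9(p-3)/50$.

The next two examples define blocks of $p_0=2^d$ coordinates. A vector $\zeta$ is uniform on an $\mathbb F_2$-space with $N$ elements, and $L_k$ is a linear map into $\mathbb F_2^s$. The first $s$ binary digits of $X_k$ are $L_k\zeta$. All other digits are independent fair bits.

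### Example 2. A pairwise independent block

Choose $s$ with $n\le2^s<2n$, and assume $d\ge s$. Fix a linear surjection $\pi:\mathbb F_{p_0}\to\mathbb F_2^s$. For $k\in\mathbb F_{p_0}$, let
$$L_k(v,v')=v+\pi(kv'),\qquad (v,v')\in\mathbb F_2^s\times\mathbb F_{p_0}.$$
For $k\ne l$ the map $(L_k,L_l)$ is onto, so the block lies in $\mathcal P_2$.

### Example 3. A three-wise independent block

Take $s=1$. For $k\in\mathbb F_2^d$, let
$$L_k(v,v')=v+\langle k,v'\rangle,\qquad (v,v')\in\mathbb F_2\times\mathbb F_2^d.$$
Any three of these forms are linearly independent, so the block lies in $\mathcal P_3$.

In Example $r$, for $r=2,3$, we have $N\asymp p_0n^{3-r}$. Four observations with $\zeta_1+\zeta_2+\zeta_3+\zeta_4=0$ slightly raise the conditional mean of every $\hat\xi_{kl}^2$ in the block. Fluctuations in the number of such quadruples cause the failure in Theorem 2.3.

## 6 Discussion

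In the range of Theorem 3.1, the extreme value test is a valid test of pairwise independence with its original critical value. For the quadratic and power enhancement tests, a larger constant suffices when $p=O(n)$. No constant gives a level below $1/2$ when $p/n\to\infty$.

Some questions remain open. The best constant in place of $7/2$ is at least $74/49$, but we have not found it. We do not identify the limits on $\mathcal P_3$ when $p\asymp n^2$, or decide whether normality holds on $\mathcal P_4$ for all $n,p\to\infty$. The exponent $1/10$ is not claimed to be optimal.

## A Appendix

By rank invariance, assume uniform margins. Observations are *rows*, and $x,y\in[0,1]^n$ denote two *columns*. For a function $\Psi(x,y)$ and $\alpha=(k,l)$, let $\Psi_\alpha$ be its value at columns $k,l$, and put $S(\Psi)=\sum_{k\ne l}\Psi_{kl}$. A function $b$ of one column has value $b^k$ at column $k$. Norms and expectations of functions of $x,y$ refer to independent uniform entries. A bar denotes centering in $x$.

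For a set $V$ of rows, let $\Delta_V=\prod_{a\in V}(\mathrm{Id}-E_a)$, where $E_a$ integrates out row $a$. A kernel is *degenerate* if it is centered in each argument. The symbol $\sum_\iota$ sums an expression over all substitutions of distinct rows for its labels $1,\dots,m$. For degenerate $\Phi$,
$$\Big\|\sum_\iota\Phi\Big\|^2\le m!\,n^m\|\Phi\|^2.\tag{A.1}$$

Put $Z=\hat\xi/\sqrt{u_n}$ and $F=Z^2-1$. Then $F$ is *doubly centered*: $E(F\mid x)=E(F\mid y)=0$. Also $J_\xi=S(F)/s_{np}$, with $s_{np}^2=2p(p-1)\{1+O(1/n)\}$.

For a two-element set $e$ of rows, let $A_e$ indicate that they are adjacent in the order of $x$. Such sets are the *edges* of a path. Let $B_a$ indicate that $a$ is an end of this path. Define
$$\psi_{\{a,b\};c}=1-3\cdot\mathbf 1\{y_c\text{ lies between }y_a\text{ and }y_b\}.$$
Counting the points between $y_a$ and $y_b$ gives
$$Z=\kappa\sum_eA_e\sum_{c\notin e}\psi_{e;c},\qquad \kappa=\{(n^2-1)\sqrt{u_n}\}^{-1}\asymp n^{-3/2}.\tag{A.2}$$

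We shall use the kernel
$$h(v,v')=6\int_0^1(\mathbf 1\{v\le t\}-t)(\mathbf 1\{v'\le t\}-t)\,dt=\sum_{i\ge1}\lambda_i\phi_i(v)\phi_i(v').\tag{A.3}$$
Here $\phi_i(v)=\sqrt2\cos(i\pi v)$ and $\lambda_i=6/(\pi i)^2$, so $\sum\lambda_i=1$ and $\sum\lambda_i^2=2/5$. Write $h_{ab}=h(y_a,y_b)$, and define
$$H=\sum_eA_eh_e,\qquad W=\frac{\tau^2}{n}\sum_{(e,f):\,e\cap f=\emptyset}A_eA_fh_eh_f,\qquad \tau^2=\frac{n}{(n+1)^2u_n}=\frac52+O(1/n).$$
Then $\|W-\overline W\|\le C/n$.

Call $w(y_1,\dots,y_m)$ *split* if it is an integral, against a finite measure, of products $v_1(y_1)v_2(y_2)v_3(y_3,\dots,y_m)$. The factors must be uniformly bounded, with $v_1,v_2$ centered.

The first assertion below is a form of the representation of Angus (1995). We need one further order.

**Lemma A.1.** We have $\|Z-\tau n^{-1/2}H\|\le Cn^{-1/2}$. Moreover,
$$F=\overline W+\Psi_1+\dots+\Psi_6+\varrho,$$
where $\varrho$ is doubly centered and $\|\varrho\|\le C/n$. Each $\Psi_i$ has the form $\gamma\sum_\iota\bar b\,w$, where $w$ is the degenerate part of the listed kernel on $t$ rows.

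| order of $\gamma$ | $b$ | kernel | $t$ | $j$ |
|---|---|---|---|---|
| $n^{-1}$ | $A_{12}$ | $h_{12}^2$ | 2 | 1 |
| $n^{-1}$ | $\sum_cA_{1c}A_{c2}$ | $\int h(y_1,v)h(v,y_2)\,dv$ | 2 | 1 |
| $n^{-1}$ | $A_{13}A_{32}$ | $h_{13}h_{32}$ | 3 | 2 |
| $n^{-1}$ | $A_{12}B_3$ | $h_{12}g_3$ | 3 | 2 |
| $n^{-2}$ | $A_{12}$ | $h_{12}h_{34}$ | 4 | 1 |
| $n^{-2}$ | $A_{12}A_{34}$ | $h_{12}\chi_{34;5}$ | 5 | 2 |

Here $g,\chi$ are fixed bounded degenerate kernels. In each line, $w$ is split, $E(b\mid x_1)+E(b\mid x_2)\le Cn^{-j}$, and
$$\gamma^2n^{t-j}\le C/n,\qquad\gamma^2n^{t-2j}\le C/n^2.$$
In particular, $\|F-\overline W\|^2\le C/n$.

**Proof.** With $g_a=3y_a(1-y_a)-1/2$, the Hoeffding decomposition of $\psi$ is
$$\psi_{ab;c}=g_a+g_b-2g_c+h_{ab}+\eta_{ac}+\eta_{bc}+\chi_{ab;c}.$$
Exactly one of three points is in the middle, so $\psi_{ab;c}+\psi_{ac;b}+\psi_{bc;a}=0$. Hence $\eta_{ac}+\eta_{ca}=-h_{ac}$. Row $a$ has degree $2-B_a$ in the path. Substitution in (A.2) gives $Z=\tau n^{-1/2}(H+R+R')$, where
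$$R=-\sum_aB_ag_a+\frac1{n-1}\Big(\sum_eA_e\sum_{c\notin e}\chi_{e;c}-2\sum_{a<c}h_{ac}\Big),$$
$$R'=\frac1{n-1}\Big(\sum_a(2-B_a)g_a-\sum_{a\ne c}B_a\eta_{ac}\Big).$$

Condition on $x$. A sum of $M$ bounded degenerate terms of bounded order, using each index set boundedly often, has $L^4$ norm $O(\sqrt M)$ (de la Peña and Giné, 1999, Chapter 3). Thus $H,R,R'$ have $L^4$ norms $O(n^{1/2})$, $O(1)$ and $O(n^{-1/2})$. This proves the first assertion, and
$$\|Z^2-\tau^2n^{-1}(H^2+2HR)\|\le C/n.$$

We expand $H^2+2HR$, discarding terms of norm $O(1)$ and functions of $y$ alone. In $H^2$, disjoint edges give $W$, and edges sharing one row give lines 2 and 3. Equal edges give line 1. Their lower Hoeffding components can be discarded because all but two degrees equal 2.

In $HR$, products on disjoint rows give lines 4–6. At most two products $h_eB_ag_a$ overlap. The other overlapping products carry the factor $1/(n-1)$, and are of three kinds.

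* There are $O(n^2)$ products sharing exactly one row. Every Hoeffding component of such a product involves all its unshared rows. Those rows determine the product up to boundedly many choices. The sum therefore has norm $O(n)$.
* Every component of $h_e\chi_{e;c}$ involves $c$. The components that also involve a row of $e$ have total norm $O(n)$, for the same reason. The rest sum to $\sum_c(n-3+B_c)v(y_c)$ with $v$ bounded, which can be discarded.
* There are only $O(n)$ other products sharing two rows.

Centering in $x$ now gives the expansion. The kernels are split by (A.3), and the bounds on $b$ follow from exchangeability of the rows. ∎

The points $(x_a)_{a\in T}$ cut $[0,1]$ into $|T|+1$ gaps. Call $b(x)$ *$T$-local* if it depends only on the order of these points and on the numbers of other points in the gaps, truncated at 2.

**Lemma A.2.** Let $b$ be $T$-local, and let $T,V$ be disjoint sets with at most six elements each. Then
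$$\|\Delta_Vb\|_q^q\le Cn^{-|V|}\|b\|_q^q,\qquad q=1,2.$$

**Proof.** Let $x'$ be an independent copy of $x$. Let $x^U$ be $x$ with its entries in $U$ replaced by those of $x'$. Then $\Delta_Vb$ is the conditional mean, given $x$, of $\sum_{U\subset V}(-1)^{|U|}b(x^U)$.

Call a gap short if it contains at most one point indexed outside $T\cup V$. The alternating sum vanishes off the event $G$ that, for every $c\in V$, one of $x_c,x'_c$ lies in a short gap. This event is invariant under the swaps $x_c\leftrightarrow x'_c$, $c\in V$. Hence $\|\Delta_Vb\|_q^q\le CE(|b|^q\mathbf 1_G)$.

Condition on the ranks of $x_T$ in $x$, which determine $b$. Short gaps contain at most seven points of $x$. Since all orderings of the points are equally likely, the conditional probability of $G$ is $O(n^{-|V|})$. ∎

If $\Delta_TY=Y$ and $\Delta_{T'}Y'=Y'$, self-adjointness gives
$$E(YY')=E(\Delta_{T'\setminus T}Y\cdot\Delta_{T\setminus T'}Y').\tag{A.4}$$
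Suppose $|T|=|T'|\le6$ and $v=|T\setminus T'|$. Let $b,b'$ be local, and $w,w'$ bounded and degenerate, on $T,T'$ respectively. On $\mathcal P_2$, for pairs $(k,l),(k',l')$ with $k\ne k'$, (A.4) and Lemma A.2 give
$$|E(b^kw^l\,b'^{k'}w'^{l'})|\le Cn^{-2v}\|b\|_1\|b'\|_1.\tag{A.5}$$

**Lemma A.3.** On $\mathcal P_2$, $\|S(F-W)\|^2\le Cp^3/n$.

**Proof.** Square (A.2) and take the Hoeffding decomposition in $y$. The component on a set $T$ lies in a finite-dimensional space of bounded degenerate kernels that depends only on $|T|\le6$. Choosing orthonormal bases, write
$$F-\overline W=\sum_{1\le|T|\le6}\sum_ib_{T,i}(x)\,w_{|T|,i}(y_T).$$
The $b_{T,i}$ are centered, and $\sum\|b_{T,i}\|^2\le C/n$ by Lemma A.1.

They are also $T$-local. Indeed, pairs $(e,f)$ that differ by a permutation of the rows outside $T$ give the same $T$-component of $\sum_{c,c'}\psi_{e;c}\psi_{f;c'}$. It suffices to count the pairs of edges in each such orbit. The truncated gap counts determine how the edges and the two-edge paths meet $T$. The remaining counts follow from the totals $n-1$ and $n-2$.

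Fix $|T|$, $i$ and $l$, and put $Y_T=w^l\sum_{k\ne l}b_{T,i}^k$, where $w=w_{|T|,i}(y_T)$. Then $\Delta_TY_T=Y_T$. For $V$ disjoint from $T$ with $|V|\le 6$, pairwise independence and Lemma A.2 give
$$\|\Delta_VY_T\|^2\le Cpn^{-|V|}\|b_{T,i}\|^2.$$
There are $O(n^v)$ sets $T'$ of the same size with $|T'\setminus T|=v$. So (A.4) yields
$$\Big\|\sum_TY_T\Big\|^2\le\sum_{T,T'}\|\Delta_{T'\setminus T}Y_T\|^2\le Cp/n.$$
Now use the triangle inequality over $|T|,i,l$. Finally, $W-\overline W$ is a centered function of $y$, so $\|S(W-\overline W)\|^2\le Cp^3/n^2$. ∎

For $l\ne l'$ and any $k$, define
$$m_{ij}(v)=E\{\phi_i(X_l)\phi_j(X_{l'})\mid X_k=v\},\qquad \mu(v)=\sum_{i,j}\lambda_i\lambda_jm_{ij}(v)^2,\qquad \nu_{k;ll'}=E\mu(X_k).$$

**Lemma A.4.** On $\mathcal P_2$, $\sum_k\nu_{k;ll'}\le1$. If $k,l,l'$ are distinct, then $\mu\le2/5$ and $\nu_{k;ll'}\le\frac25\rho_0$ for an absolute constant $\rho_0<1$. In that case, with $x$ denoting column $k$,
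$$\sum_eA_e\,|E(h_e^lh_e^{l'}\mid x)|\le\sum_a\mu(x_a).\tag{A.6}$$

**Proof.** The variable $\phi_i(X_l)\phi_j(X_{l'})$ has mean zero and norm one. The spaces of centered functions of $X_k$ are mutually orthogonal. Bessel's inequality and $\sum\lambda_i=1$ give the first claim.

For distinct indices, $X_l$ and $X_{l'}$ are each uniform given $X_k$. Hence $Q=(m_{ij}^2)$ has row and column sums at most one, and so has operator norm at most one. Put $\delta=\lambda_1-\lambda_2$ and $\lambda'=(\lambda_2,\lambda_2,\lambda_3,\dots)$. Then
$$\mu=\lambda^\top Q\lambda\le|\lambda'|^2+2\delta\lambda_2+\delta^2Q_{11}=\tfrac25-\delta^2(1-Q_{11}).$$
Moreover, $EQ_{11}\le E|m_{11}|\le(E|\phi_1|)^2=8/\pi^2<1$. This proves both bounds.

For $e=\{a,b\}$, the conditional mean in (A.6) is $\sum\lambda_i\lambda_jm_{ij}(x_a)m_{ij}(x_b)$. Its absolute value is at most $\{\mu(x_a)+\mu(x_b)\}/2$, and all degrees are at most 2. ∎

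**Lemma A.5.** Suppose the law lies in $\mathcal P_3$.

(a) Let $\Psi$ be a finite sum of terms $b(x)w(y_T)$, with $T\ne\emptyset$ and $w$ degenerate. In $E(\Psi_{kl}\Psi_{k'l'})$ with four distinct indices, only terms with the same $T$ contribute, and $b$ may be replaced by $E(b\mid x_T)$. If all these conditional means vanish, then $\|S(\Psi)\|^2\le2p^2\|\Psi\|^2$.

(b) Let $b,b'$ be bounded functions of $x_1,\dots,x_m$, with $E(|b|\mid x_i)\le\beta$ and $E(|b'|\mid x_i)\le\beta$ for $i=1,2$. Let $w,w'$ be fixed split kernels. For distinct $k,l,l'$,
$$\sum_{k'\notin\{k,l,l'\}}|E(b^kw^l\,b'^{k'}w'^{l'})|\le C\beta^2.$$
The Gram matrix of $(b^kw^l)_{k\ne l}$ has operator norm at most $C(\|b\|^2+p\beta^2)$.

**Proof.** (a) A row in just one of the two sets enters through only three columns, so it integrates to zero. If the sets agree, the rows outside them enter only through the independent columns $k,k'$. This proves the first claim. Under the last assumption $\Psi$ is doubly centered. Pairs sharing exactly one index are then also uncorrelated, which gives the bound.

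(b) By splitting, we may replace $w^lw'^{l'}$ by $v(\boldsymbol X_1)v'(\boldsymbol X_2)$ times a bounded function of the other rows. Here $v,v'$ are bounded, and three-wise independence gives $E(v\mid X_k)=E(v'\mid X_k)=0$.

Put $v_{k'}=E(v\mid X_k,X_{k'})$, and define $v'_{k'}$ likewise. Condition on columns $k,k'$ and use their independence. The expectation is at most
$$CE\big\{|b^kb'^{k'}|\,|v_{k'}(\boldsymbol X_1)v'_{k'}(\boldsymbol X_2)|\big\}\le C\beta^2(\|v_{k'}\|^2+\|v'_{k'}\|^2)$$
in absolute value. The spaces $L^2(X_k,X_{k'})\ominus L^2(X_k)$ are mutually orthogonal as $k'$ varies. Bessel's inequality gives the first claim.

In row $(k,l)$ of the Gram matrix, the off-diagonal entries with $k'=k$ vanish. There are $O(p)$ other off-diagonal entries with a repeated index, each at most $C\|b\|_1^2\le C\beta^2$ in absolute value. The absolute row sums are therefore at most $C(\|b\|^2+p\beta^2)$. ∎

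For a kernel $\Phi$ on $m$ rows and $\emptyset\ne U\subsetneq[m]$, let $\|\Phi\|_{U}$ be its norm as an integral operator between the rows in $U$ and the remaining rows. The next lemma is in the spirit of the contraction criteria of Döbler and Peccati (2019).

**Lemma A.6.** For $m$ in a fixed finite set, let $\Phi_m$ be a bounded degenerate kernel of order $m$. The kernels and the law may depend on $n$. Suppose $\|\Phi_m\|=O(1)$ and, for every nonempty $U\subset[m]$,

(i) $\operatorname{ess\,sup}E(\Phi_m^2\mid\boldsymbol X_U)=o(n^{|U|})$;

(ii) $\|\Phi_m\|_U\to0$ if $U\ne[m]$.

Then $\sum_mn^{-m/2}\sum_\iota\Phi_m$ converges to $N(0,v)$ along any subsequence on which its variance tends to $v$.

**Proof.** We use the following case of Theorem 1.7 of Döbler and Peccati (2017). Finitely many symmetric degenerate U-statistics of distinct fixed orders, with unit variances and fourth moments tending to 3, converge jointly to independent standard normal variables.

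Symmetrization preserves our assumptions. Pass to a further subsequence on which each variance converges, and drop the orders whose variance tends to zero. It remains to compute fourth moments.

Expand $E(n^{-m/2}\sum_\iota\Phi_m)^4$. In a nonzero term, every row used occurs at least twice. Suppose $v_3$ rows occur three times and $v_4$ occur four times. The total weight of such terms is $O(n^{-v_3/2-v_4})$.

Let $U_i$ be the set of these rows in the $i$th tuple, and let $\sigma_i^2$ be the conditional second moment of the $i$th factor given them. Apply Cauchy–Schwarz in each row that occurs twice. The term is then bounded by $E\prod\sigma_i\le\|\sigma_1\sigma_2\|\,\|\sigma_3\sigma_4\|$. Now
$$\|\sigma_1\sigma_2\|^2=E\big\{E(\Phi_m^2\mid\boldsymbol X_{U_1\cap U_2})^2\big\},\qquad |U_1\cap U_2|+|U_3\cap U_4|=v_3+2v_4.$$
By (i), the contribution is $o(1)$ unless $v_3=v_4=0$.

In that remaining case, suppose two tuples share some but not all of their rows. Integrating over the shared rows gives a function of norm at most $\|\Phi_m\|_U\|\Phi_m\|=o(1)$, so the term is $o(1)$. All other terms pair off the four tuples. They contribute three times the squared variance, up to $o(1)$. ∎

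**Lemma A.7.** Suppose the law lies in $\mathcal P_2$, and let $\boldsymbol Z=(Z_\alpha)$. Let $\Sigma$ be block diagonal, with $k$th block the correlation matrix of $(H_{kl})_{l\ne k}$, and let $\boldsymbol G\sim N(0,\Sigma)$. Suppose that, at every point, the absolute values of the $j$th partial derivatives of $\varphi\in C^3$ sum to at most $K_j$, for $j=2,3$. Then
$$|E\varphi(\boldsymbol Z)-E\varphi(\boldsymbol G)|\le Cn^{-1/2}\{K_2\log n\sqrt{\log p}+K_3(\log p)^{3/2}\}.$$

**Proof.** Break ties by row number. By (A.2), changing one row changes $Z$ by $O(n^{-1/2})$.

Suppose another point separates $x_i$ from $x_j$. Inserting rows $i$ and $j$ into the remaining sample then changes disjoint sets of edges. Hence $Z/\kappa$ is a function free of row $i$, plus a function free of row $j$, plus $O(1)$. A mixed difference of $Z$ in these rows is therefore $O(n^{-3/2})$ when separation holds in all four configurations.

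Let $D_i$ be the Doob martingale differences of $\boldsymbol Z$ along the rows, and put $V_i=E(D_iD_i^\top\mid\boldsymbol X_1,\dots,\boldsymbol X_{i-1})$. Every entry of $D_i$ is $O(n^{-1/2})$. For $j<i$ and fixed $x_j$, the probability that no row after $i$ separates $x_j$ from $x_i$ is at most $2/(n-i+1)$. Changing row $j$ therefore changes each entry of $V_i$ by at most $C/\{n(n-i+1)\}$. The bounded difference inequality (McDiarmid, 1989) gives
$$\sum_iE\max_{\alpha,\alpha'}|(V_i-EV_i)_{\alpha\alpha'}|\le C\log n\sqrt{\log p/n}.$$

Replace $D_n,\dots,D_1$ successively by independent vectors $G_i\sim N(0,EV_i)$, and apply Taylor's formula. The first-order terms vanish, and the last display controls the second-order terms. For the third-order terms, use $E\max_\alpha|G_{i\alpha}|^3\le C(\log p/n)^{3/2}$. This proves the bound with $\operatorname{Cov}(\boldsymbol Z)$ in place of $\Sigma$.

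For $k\ne k'$, (A.5) gives
$$|E(H_{kl}H_{k'l'})|\le C\sum_{v=0}^2n^{2+v}n^{-2-2v}\le C.$$
Also $\operatorname{Var}H=\frac25(n-1)$. By Lemma A.1, every entry of $\operatorname{Cov}(\boldsymbol Z)-\Sigma$ is $O(n^{-1/2})$. Gaussian interpolation between the two covariances costs at most $CK_2n^{-1/2}$. ∎

**Lemma A.8.** For the block of Example $r$, where $r\in\{2,3\}$, let
$$\Gamma=\sum_{T\subset[n],\,|T|=4}\Big(\mathbf 1\Big\{\sum_{a\in T}\zeta_a=0\Big\}-\frac1N\Big).$$
Then $E\Gamma=0$, $E\Gamma^2\le n^4/N$ and $E\Gamma^4\le C(n^4/N+n^8/N^2)$. For $k\ne l$,
$$E(F_{kl}\Gamma)\ge cn^{4-r}/N.$$

**Proof.** The summands are centered and pairwise independent. A term of $E\Gamma^4$ vanishes if some row occurs only once, so $O(n^8)$ terms remain. Those with four equal sets contribute at most $n^4/N$. Each other term contains two independent factors and is at most $4/N^2$ in absolute value.

Let $\mathbb U$ be the uniform law of a column. Let $\mathbb Q$ be $\mathbb U$ conditioned on the first $s$ digits of entries $1,\dots,4$ summing to zero in $\mathbb F_2^s$. Given $\zeta_1+\dots+\zeta_4=0$, columns $k,l$ are independent with law $\mathbb Q$, because $(L_k,L_l)$ is onto. Hence
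$$E(F_{kl}\Gamma)=\binom n4N^{-1}E_{\mathbb Q\otimes\mathbb Q}F.$$
Double centering and (A.2) give $E_{\mathbb Q\otimes\mathbb Q}F=\kappa^2\sum_{e,f}a_{ef}b_{ef}$, where
$$a_{ef}=(E_{\mathbb Q}-E_{\mathbb U})A_eA_f,\qquad b_{ef}=\sum_{c\notin e,\,c'\notin f}(E_{\mathbb Q}-E_{\mathbb U})\psi_{e;c}\psi_{f;c'}.$$

Say that $(e,f)$ has type $i$ if $e\cup f$ misses exactly $i$ rows of $[4]$. Deleting any one row of $[4]$ makes $\mathbb Q$ uniform. So $b_{ef}=0$ for $i>2$, and $b_{ef}=O(n^{2-i})$ for $i\le2$.

For type 0, $b_{ef}=\theta n^2+O(n)$, with
$$\theta=E_{\mathbb Q}\{(1-3|y_1-y_2|)(1-3|y_3-y_4|)\}.$$
Given the common sum of their leading $s$ digits, the two pairs are independent and identically distributed. Thus $\theta$ is the second moment of a conditional mean of $1-3|y_1-y_2|$. Given only the first digit of that sum, the conditional mean is $\pm1/2$. Jensen's inequality gives $\theta\ge1/4$.

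We claim that
$$a_{ef}\ge cn^{1-r}\ \text{ for type }0,\qquad \sum_{\text{type }i}|a_{ef}|=O(n^{i-r})\ \text{ for }i=1,2.\tag{A.7}$$
Under either law, an edge lies inside $[4]$ with probability $O(1/n)$. For $\mathbb Q$, this follows by deleting another row of $[4]$. If there is no such edge, there are no edge pairs of type 1 and $O(1)$ of type 2. Otherwise there are $O(1)$ and $O(n)$, respectively. So the expected number of type $i$ is $O(n^{i-2})$.

For $r=2$ this proves the second part of (A.7). For the first part, $x_1,x_2$ share a dyadic cell of length $2^{-s}$ with probability $2^{-s}$. Under $\mathbb Q$, the points $x_3,x_4$ then share a cell too. The two cells are distinct and otherwise empty with conditional probability $(1-2^{-s})(1-2^{1-s})^{n-4}\ge c$. Meanwhile $E_{\mathbb U}A_{12}A_{34}=O(n^{-2})$.

For $r=3$, $d\mathbb Q/d\mathbb U=1+\prod_{a\le4}\operatorname{sign}(x_a-1/2)$. On $\{A_{12}A_{34}=1\}$ the product of signs is 1 unless one of the two edges straddles $1/2$. That has conditional probability $O(1/n)$, so $a_{ef}\sim4/n^2$ for type 0. For the other types, choose $c\in[4]\setminus(e\cup f)$. Lemma A.2 gives
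$$|a_{ef}|\le\|\Delta_c(A_eA_f)\|_1\le Cn^{-1}E_{\mathbb U}A_eA_f.$$

This proves (A.7). Consequently $E_{\mathbb Q\otimes\mathbb Q}F\ge\kappa^2\{cn^{3-r}-O(n^{2-r})\}\ge cn^{-r}$. ∎

### Proof of Theorem 2.1

By Lemma A.3, it suffices to show that $\|S(W)\|^2\le7p(p-1)+Cp^3/n$. Write $\alpha=(k,l)$ and $\alpha'=(k',l')$.

*Terms with $k=k'$.* Condition on column $k$, denoted by $x$. Only edge pairs covering the same four rows contribute. Four vertices of a path have at most one perfect matching. With $\pi_e=E(h_e^lh_e^{l'}\mid x)$, we therefore have
$$E(W_{kl}W_{kl'}\mid x)=\frac{2\tau^4}{n^2}\sum_{(e,f):\,e\cap f=\emptyset}A_eA_f\pi_e\pi_f.$$
For $l=l'$ we have $\pi_e=2/5$, so this is at most $2+O(1/n)$. For $l\ne l'$, Lemma A.4 bounds its mean by
$$2\tau^4n^{-2}E\Big(\sum_a\mu(x_a)\Big)^2\le\tfrac45\tau^4\nu_{k;ll'}.$$
The sum of these bounds over $k$ is at most $5+O(1/n)$. All terms with $k=k'$ thus contribute at most $\{7+O(1/n)\}p(p-1)$.

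*Terms with $k\ne k'$.* By (A.5), edge pairs covering different sets of rows contribute at most
$$Cn^{-2}\sum_{v=1}^4n^{4+v}n^{-4-2v}\le Cn^{-3}$$
to $E(W_\alpha W_{\alpha'})$.

For equal sets, integrate out the other rows. Let $I_1,I_2$ be the intervals with endpoints $x_1,x_2$ and $x_3,x_4$, and let $d_1,d_2$ be their lengths. Then
$$E(A_{12}A_{34}\mid x_1,\dots,x_4)=\mathbf 1\{I_1\cap I_2=\emptyset\}(1-d_1-d_2)^{n-4}.$$
This function has $L^1$ norm $O(n^{-2})$ and lies within $O(n^{-3})$ of $e^{-nd_1}e^{-nd_2}$ in $L^1$. Since columns $k,k'$ are independent, making this replacement costs another $O(n^{-3})$.

Let $K(v,v')=e^{-n|v-v'|}$. This kernel is positive semidefinite, with operator norm at most $2/n$. Let $\mathsf M_\alpha$ be the operator on $L^2(P)$ with kernel $K^kh^l$, which is also positive semidefinite. Two equal matchings contribute $\theta_{\alpha\alpha'}^2$, where
$$0\le\theta_{\alpha\alpha'}:=\operatorname{tr}(\mathsf M_\alpha\mathsf M_{\alpha'})=E(K^kK^{k'}h^lh^{l'})\le Cn^{-2}.$$
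Two different matchings contribute $\operatorname{tr}\{(\mathsf M_\alpha\mathsf M_{\alpha'})^2\}\le\theta_{\alpha\alpha'}^2$. Therefore
$$E(W_\alpha W_{\alpha'})\le Cn^2\theta_{\alpha\alpha'}^2+Cn^{-3}\le C\theta_{\alpha\alpha'}+Cn^{-3}.$$

Fix $k',l,l'$, and let $\mathsf N$ have kernel $K^{k'}h^lh^{l'}$. It is positive semidefinite, with trace at most 4. Let $\Pi_0$ project onto the constants and $\Pi_k$ onto the centered functions of $X_k$. As operators, $K^k\preceq\frac2n(\Pi_0+\Pi_k)$ and $\sum_{k\ge1}\Pi_k\preceq\mathrm{Id}$. Hence
$$\sum_k\theta_{\alpha\alpha'}\le\frac2n\big(4+p\langle1,\mathsf N1\rangle\big).$$
For $l\ne l'$, (A.3) gives
$$\langle1,\mathsf N1\rangle=\sum_{i,j}\lambda_i\lambda_j\langle m_{ij},Km_{ij}\rangle\le2\nu_{k';ll'}/n.$$
For $l=l'$, it is $O(1/n)$. Summing over $k',l,l'$ and using Lemma A.4 gives $\sum\theta_{\alpha\alpha'}\le Cp^3/n$.

The terms with $k\ne k'$ thus contribute at most $C(p^3/n+p^4/n^3)$. This is $O(p^3/n)$ because $p\le n^2$. ∎

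### Proof of Theorem 2.2

*Step 1: the variance.* In a term $\Psi_i$ of Lemma A.1, replace $\bar b$ by its conditional mean given the $t$ labelled rows. Call the result $\Psi_i^0$. By (A.1) and Lemma A.5(b),
$$\|S(\Psi_i^0)\|^2\le C\gamma^2n^t(p^2n^{-j}+p^3n^{-2j}).$$
Lemma A.5(a) gives $\|S(\Psi_i-\Psi_i^0)\|^2\le Cp^2/n$. For fixed $k$, the $\varrho_{kl}$ are uncorrelated, so $\|S(\varrho)\|\le p^{3/2}\|\varrho\|$. The same argument applies to $W-\overline W$. Hence
$$\|S(F-\overline W)\|^2+\|S(W-\overline W)\|^2\le C(p^2/n+p^3/n^2).\tag{A.8}$$

Covariances of $\overline W_\alpha,\overline W_{\alpha'}$ involving at most three columns are the same as under mutual independence. By both parts of Lemma A.5, those involving four columns total $O(n^{-2}n^4p^3n^{-4})=O(p^3/n^2)$. Apply (A.8) under the given law and under mutual independence. This proves the variance bound.

From now on, let $p\to\infty$ and $p=o(n^2)$. The same comparison gives $\operatorname{Var}J_\xi\to1$ and $\|J_\xi-S(W)/s_{np}\|\to0$.

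*Step 2: reduction to finitely many orders.* Keep the notation $I_i,d_i$ above, and put $\delta_i(v)=d_i-\mathbf 1\{v\in I_i\}$. Then
$$A_{12}A_{34}=\mathbf 1\{I_1\cap I_2=\emptyset\}\prod_{c>4}\{1-d_1-d_2+\delta_1(x_c)+\delta_2(x_c)\}.$$
Thus $W=\sum_{m\ge4}W_m$, where
$$W_m=\frac{\tau^2}{4n(m-4)!}\sum_\iota b_mh_{12}h_{34},\qquad b_m=\mathbf 1\{I_1\cap I_2=\emptyset\}(1-d_1-d_2)^{n-m}\prod_{c=5}^m(\delta_1+\delta_2)(x_c).$$
The kernel of $W_m$ is degenerate of order $m$. Lemma A.2 gives
$$\sum_m(m-4)\|W_m\|^2\le Cn^2\sum_{c>4}\|\Delta_c(A_{12}A_{34})\|^2\le C.$$
By Lemma A.5(a),
$$\Big\|S\Big(\sum_{m>m_0}W_m\Big)\Big\|^2\le Cp^2/(m_0-3).\tag{A.9}$$

Fix $m_0\ge4$. Constants may depend on it until Step 4. For $m\le m_0$, replace the two factors before the product in $b_m$ by $e^{-n(d_1+d_2)}$.

We bound the error. Given the first four rows, the product has conditional absolute first and second moments $O((d_1+d_2)^{m-4})$. Rescale $d_1,d_2$ by $n$ and use dominated convergence. The error in $b_m$ has squared norm $o(n^{2-m})$, and it satisfies Lemma A.5(b) with $\beta=O(n^{2-m})$. By (A.1), the error in $S(W_m)$ has squared norm $o(p^2)+O(p^3n^{2-m})=o(p^2)$.

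For $j\ge2$, define the kernels
$$a_j=e^{-nd_1}\prod_{c=3}^j\delta_1(x_c),\qquad f_j=n^{(j-1)/2}a_jh_{12}.$$
Expand the product of the $\delta_1+\delta_2$. Up to $o(1)$ in $L^2$, $S(W_m)/s_{np}$ becomes a linear combination, with bounded coefficients, of statistics $n^{-m/2}\sum_\iota\Phi$. Their kernels are
$$\Phi=\frac1p\sum_\alpha f_{j,\alpha}\otimes f_{j',\alpha},\qquad j+j'=m.$$

*Step 3: the conditions of Lemma A.6.* We have $|a_j|\le1$ and, for nonempty $U\subset[j]$,
$$E(|a_j|\mid x_U)\le Cn^{|U|-j}.$$
To see this, note that each integrated row $c\ge3$ contributes at most $2d_1$. If $U$ contains neither 1 nor 2, integration over the position of $I_1$ contributes a further $Cd_1$, through a factor $|\delta_1(x_c)|$ with $c\in U$. Finally, maximize over $d_1$ if $\{1,2\}\subset U$, and integrate over $d_1$ otherwise.

We use three facts.

1. For nonempty $U$, $E(f_{j,\alpha}^2\mid\boldsymbol X_U)\le Cn^{|U|-1}$. In particular $\|f_j\|\le C$. For proper $U$, Schur's test gives $\|f_{j,\alpha}\|_U\le Cn^{-1/2}$.
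2. By Lemma A.5(b), the Gram matrix of $(f_{j,\alpha})_\alpha$ has norm at most $C(1+p/n)$. The same lemma gives $\|\Phi\|\le C$.
3. As a function of any one row, $f_{j,\alpha}$ lies in the range of a projection $\Pi_\alpha$, with $\sum_\alpha\Pi_\alpha\preceq p\,\mathrm{Id}$. For rows 1 and 2, use $L^2(X_k,X_l)\ominus L^2(X_k)$; these spaces are orthogonal as $l$ varies. For the other rows, use the centered functions of $X_k$; these are orthogonal as $k$ varies.

Consider condition (ii). If $U$ consists of all the rows of one factor, fact 2 gives $\|\Phi\|_U\le C(1/p+1/n)$. Otherwise $U$ cuts one of the factors. By fact 1, each summand then has operator norm $O(n^{-1/2})$. Insert a projection from fact 3 on each side of the cut, and apply Cauchy–Schwarz over $\alpha$. This gives $\|\Phi\|_U\le Cn^{-1/2}$.

Next consider condition (i) for $U\ne[m]$. If $U$ lies within one factor, integrate out the other and use facts 1 and 2:
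$$E(\Phi^2\mid\boldsymbol X_U)\le C(1+p/n)n^{|U|-1}=o(n^{|U|}).$$
If $U$ meets both factors, apply fact 3 to a row outside $U$:
$$E(\Phi^2\mid\boldsymbol X_U)\le\frac1p\sum_\alpha E\{(f_{j,\alpha}\otimes f_{j',\alpha})^2\mid\boldsymbol X_U\}\le Cpn^{|U|-2}=o(n^{|U|}).$$

For $U=[m]$ we truncate. Put $b=a_j\otimes a_{j'}$, $\Lambda=\sum_k|b^k|$ and $G=\sum_l(h\otimes h)^l$. Then
$$|\Phi|\le Cn^{(m-2)/2}p^{-1}\Lambda(|G|+1).$$
On $\{\Lambda>2\}$ we have $\Lambda^2\le2\sum_{k\ne k'}|b^kb^{k'}|$. Expand $G^2$, and apply Lemma A.5(b) to $|b|$ with $\beta=Cn^{2-m}$. The $O(p^3)$ terms with a repeated index are each $O(\beta^2)$. We obtain
$$E(\Phi^2\mathbf 1\{\Lambda>2\})\le Cn^{m-2}p^{-2}p^3\beta^2\le Cp/n^2\to0.$$

Thus $\Phi'=\Delta_{[m]}(\Phi\mathbf 1\{\Lambda\le2\})$ satisfies $\|\Phi'-\Phi\|\to0$ and $|\Phi'|\le Cn^{(m-2)/2}$. It inherits (ii) from $\Phi$, and by Jensen's inequality it inherits (i) for proper $U$. So $\Phi'$ satisfies all the conditions of Lemma A.6. Linear combinations with bounded coefficients preserve these conditions.

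*Step 4: conclusion.* Lemma A.6 applies to the truncation at each fixed $m_0$. By (A.9), the $L^2$ distance from that truncation to $J_\xi$ has upper limit at most $C(m_0-3)^{-1/2}$. Since $\operatorname{Var}J_\xi\to1$, letting $m_0\to\infty$ completes the proof. ∎

### Proof of Theorem 2.3

It suffices to prove the bound along a further subsequence of any given subsequence. Since $\mathcal P_3\subset\mathcal P_2$, we may assume $p\le n^{9/4}$ when $r=2$.

Put $\omega=\min(p/n^{r-1},n)^{1/7}$, which diverges. Let $p_0$ be the largest power of two not exceeding
$$\omega\min\{(p^2n^{r-1})^{1/3},(pn^3)^{1/2}\}.$$
Set $m=\lceil p_0/n^4\rceil$ and $\varsigma^2=mp_0^3/n^{r-1}$. Direct substitution gives
$$p_0/n^{r-1}\to\infty,\qquad mp_0=o(p),\qquad \varsigma/p\to\infty,\qquad N\le2mn^4.$$
When $r=2$, we also have $p_0\le n^2$.

Take $m$ independent blocks from Example $r$, and call them a *unit*. Let $\varsigma Y_n$ be the sum of $F_{kl}$ over pairs lying in a common block of this unit. Then $EY_n=0$. Theorems 2.1 and 2.2, applied to each block, give $EY_n^2\le C$.

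Let $\Theta_n$ be the sum of the $m$ variables $\Gamma$ of Lemma A.8, divided by $(mn^4/N)^{1/2}$. That lemma gives $E\Theta_n^4\le C$. Since $N\asymp p_0n^{3-r}$, it also gives
$$E(Y_n\Theta_n)\ge c\,\varsigma^{-1}m^{1/2}p_0^2n^{2-r}N^{-1/2}\ge c.$$
By Hölder's inequality, $\|Y_n\|_{4/3}\ge c$. Pass to a subsequence on which $Y_n\xrightarrow{d}Y$. By uniform integrability, $Y$ has mean zero and finite, positive variance.

Fix an integer $B$. Take $B$ independent units, and add independent uniform coordinates to reach dimension $p$. The resulting law lies in $\mathcal P_r$.

Consider two pairs of coordinates, neither contained in a block. Together they use at most two coordinates from any block, so their distinct coordinates are mutually independent. The sum of $F_{kl}$ over all such pairs therefore has norm $O(p)=o(\varsigma)$. It follows that
$$S(F)/\varsigma\xrightarrow{d}Y^{(1)}+\dots+Y^{(B)},$$
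where the $Y^{(i)}$ are independent copies of $Y$. Since $s_{np}/\varsigma\to0$,
$$\liminf\ \sup_{P\in\mathcal P_r}P(J_\xi>z)\ge P\big(Y^{(1)}+\dots+Y^{(B)}>0\big).$$
By the classical central limit theorem, the right side tends to $1/2$ as $B\to\infty$. ∎

### Proof of Corollary 2.1

The variance bounds give tightness when $p=O(n^{r-1})$. Otherwise, apply Theorem 2.3 along a subsequence on which $p/n^{r-1}\to\infty$. The last claim holds because each term of the variance involves at most four columns. ∎

### Proof of Theorem 3.1

Let $t^2=c_p+y$, and take $\boldsymbol G$ from Lemma A.7. By (A.6), for distinct $k,l,l'$,
$$|\Sigma_{kl,kl'}|\le\frac{5n}{2(n-1)}\nu_{k;ll'}.$$
By Lemma A.4, for large $n$ the off-diagonal entries of $\Sigma$ are bounded in absolute value by an absolute constant $\rho<1$. Their absolute values sum to at most $Cp^2$. The two-sided normal comparison lemma (Leadbetter et al., 1983, Section 11.1) gives
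$$\Big|P\big(\max_\alpha|G_\alpha|\le t\big)-P(|G_{12}|\le t)^{p(p-1)}\Big|\le C\sum_{\alpha\ne\alpha'}|\Sigma_{\alpha\alpha'}|\,e^{-t^2/(1+\rho)}.$$
The right side is at most $p^{2-4/(1+\rho)+o(1)}$, which tends to zero. Also $p(p-1)P(|G_{12}|>t)\to e^{-y/2}/\sqrt{8\pi}$. So the asserted limit holds for $\boldsymbol G$.

To transfer it to $\boldsymbol Z$, we smooth the maximum as in Chernozhukov et al. (2013). Fix $\epsilon>0$. Compose a smooth step function of width of order $\epsilon/\sqrt{\log p}$ with
$$\beta^{-1}\log\sum_\alpha(e^{\beta z_\alpha}+e^{-\beta z_\alpha}),\qquad\beta\asymp\epsilon^{-1}(\log p)^{3/2}.$$
This gives upper and lower approximations to $\mathbf 1\{\max|z_\alpha|\le t\}$. They differ from it only when $\max|z_\alpha|$ is within $\epsilon/\sqrt{\log p}$ of $t$. They satisfy
$$K_2\le C\epsilon^{-2}(\log p)^2,\qquad K_3\le C\epsilon^{-3}(\log p)^{7/2}.$$
The bound in Lemma A.7 tends to zero because $\log p=o(n^{1/10})$. Moving $t$ by $\epsilon/\sqrt{\log p}$ moves $y$ by $4\epsilon+o(1)$. Now let $\epsilon\to0$. All the bounds are uniform on $\mathcal P_2$. ∎

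### Proof of Theorem 4.1

On $\mathcal P_2$, each $Z_{kl}$ is centered and has differences $O(n^{-1/2})$ in each row. McDiarmid's inequality gives
$$P(J_0\ne0)\le2p^2\exp\{-c\,c_p(\log\log n)^2\}\to0.\qquad∎$$

### Proof of Proposition 5.1

Fix $d$. Three distinct coordinates $k,l,l'$ are independent unless $l'=k+l$. In that case $X_{l'}=X_k\oplus X_l$, and the functions $m_{ij}$ are bounded and continuous off the dyadic rationals. The neighbors of $x_1$ approach $x_1$ in probability. Dominated convergence therefore gives $\Sigma_{kl,kl'}\to\frac52\nu_{k;ll'}$.

For independent uniform $U,U',V$,
$$\nu_{k;ll'}=E\{h(U,U')h(U\oplus V,U'\oplus V)\}=E\big[E\{h(U,U')\mid U\oplus U'\}^2\big].$$
Suppose the first nonzero digit of $U\oplus U'$ is the $j$th. Then the conditional mean of $|U-U'|$ is $2^{-j}$, and that of $h(U,U')$ is $1-3\cdot2^{-j}$. Hence
$$\nu_{k;ll'}=\sum_{j\ge1}2^{-j}(1-3\cdot2^{-j})^2=\frac27.$$

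By Lemma A.7, $\boldsymbol Z$ converges to $p(p-1)/2$ independent pairs of standard normal variables, with correlation $5/7$ within each pair. The sum of squares of one pair has variance $4(1+25/49)$. The limit of $J_\xi$ is therefore a normalized sum of $p(p-1)/2$ independent copies of a fixed variable, with total variance $74/49$. As $d\to\infty$, this limit tends to $N(0,74/49)$. A diagonal argument completes the proof. ∎
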